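# A derivative-free trust-region algorithm with sampling and secant updates for composite nonsmooth problems with many components

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the derivative-free minimization of $\Phi(x)=f(x)+h(c(x))$ on $\mathbb R^n$. Here $\Phi$ is bounded below, $h$ is known, convex and Lipschitz, $f$ and $c$ have Lipschitz derivatives, and the $r$ components of $c$ can be evaluated exactly and one at a time. The best known bound for reaching an $\epsilon$-critical point is $O(n\epsilon^{-2})$ evaluations of $(f,c)$. We propose a randomized trust-region algorithm whose expected work is that of
$$O\big(n\log\epsilon^{-1}+n^{1/3}\epsilon^{-5/3}+n^{1/2}\epsilon^{-3/2}+nr^{-1/2}\epsilon^{-2}\big)$$
such evaluations, when $r\ge n^3$ and the Lipschitz constants refer to the Euclidean and Frobenius norms. A more general bound covers every $r$ and the $\ell_p$ norms with $p\ge2$, and applies to minimax and equality-constrained problems. We also prove that, for $L_1$ problems with $n$ at least of order $\epsilon^{-4}\log(nr)$, every deterministic algorithm needs the work of $\Omega(n\epsilon^{-2})$ evaluations.

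**Keywords** Nonsmooth optimization · Derivative-free optimization · Trust-region methods · Secant updates · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C56 · 90C53 · 68Q25

## 1 Introduction

This paper concerns the composite nonsmooth optimization (NSO) problem
$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+h(c(x)),\tag{1}$$
in which $f$ and $c=(c_1,\dots,c_r)$ are smooth functions known only through their values, and $h$ is a known convex function. Examples are $L_1$ and $L_2$ fitting, finite minimax problems, and the minimization of exact penalty functions. In a fitting problem each $c_i$ is the residual of one observation, and $r$ can be much larger than $n$.

When derivatives are available, (1) can be solved by the trust-region methods of Fletcher (1982) and Yuan (1985). Cartis et al. (2011) showed that a method of this kind reaches an $\epsilon$-critical point in $O(\epsilon^{-2})$ evaluations.

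Without derivatives, Grapiglia et al. (2016) extended the algorithm of Conn et al. (2009) to (1). They proved a bound of $O(n|\log\epsilon|\epsilon^{-2})$ evaluations of $(f,c)$, with constants that depend on $n$ through the model errors. Garmanjani et al. (2016) removed the logarithm, and Davar and Grapiglia (2024) obtained $O(n\epsilon^{-2})$ with finite differences. In high dimension this order is optimal already for one smooth function (Xia and Yuan 2026; Peng et al. 2026). So it cannot be lowered if every call must return the whole vector $c(x)$.

We suppose instead that the components can be evaluated separately. A *scalar evaluation* is the computation of $f$, or of one $c_i$, at one point. The *work* of an algorithm is its number of scalar evaluations divided by $r+1$. For the methods above, work is the usual number of function evaluations.

We propose a randomized algorithm whose expected work is never of larger order than $n\epsilon^{-2}$, and is polynomially smaller for large $r$. Suppose that $h$ is Lipschitz in the Euclidean norm, that the Jacobian of $c$ is Lipschitz in the Frobenius norm, and that $r\ge\max\{n^3,\epsilon^{-6/5}\}$. Then the expected work is
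$$O\big(n\log\epsilon^{-1}+n^{1/3}\epsilon^{-5/3}+n^{1/2}\epsilon^{-3/2}\big).\tag{2}$$
For $n\le\epsilon^{-1}$ this is $O(n^{1/3}\epsilon^{-5/3})$, so both exponents of the known bound decrease. For every $n$ it is $O(n\log\epsilon^{-1}+\epsilon^{-3})$, so the product of the dimension and a power of $\epsilon^{-1}$ becomes a sum. No separability of $h$ and no second derivatives are assumed. In high dimension we also show that no deterministic algorithm improves on $n\epsilon^{-2}$.

The algorithm uses two kinds of information about the Jacobian $J$. A product $J^{\mathrm T}y$ can be estimated from a few sampled components. A product $Jd$ costs one evaluation of $c$, whatever the value of $n$. We use the first kind to take steps and to find the directions in which the current model of $J$ is poor. We use the second kind to repair the model in those directions only.

Section 2 contains the assumptions and some auxiliary results, and Sect. 3 describes the algorithm. One iteration is analyzed in Sect. 4, and the complexity bound is proved in Sect. 5. Section 6 gives the deterministic lower bound, and Sect. 7 treats equality constraints.

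## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $J$ for the Jacobian of $c$. Following Cartis et al. (2011) and Grapiglia et al. (2016), let
$$\psi_1(x)=\Phi(x)-\min_{\|s\|\le1}\big\{f(x)+\nabla f(x)^{\mathrm T}s+h(c(x)+J(x)s)\big\}.$$

**Definition 1** A point $x$ is $\epsilon$-*critical* if $\psi_1(x)\le\epsilon$.

Fix $p\in[2,\infty)$, and put $q=p/(p-1)$ and $\kappa=p-1$. For $B\in\mathbb R^{r\times n}$ with rows $B_i$, let $\|B\|_{2,p}=(\sum_i\|B_i\|^p)^{1/p}$. For $p=2$ this is the Frobenius norm. By Hölder's inequality,
$$\|Bs\|_p\le\|B\|_{2,p}\|s\|,\qquad \|B^{\mathrm T}y\|\le\|B\|_{2,p}\|y\|_q .$$

Our assumptions are the following.

**A1** The functions $f$ and $c$ are continuously differentiable.

**A2** For all $x,x'\in\mathbb R^n$, $\|\nabla f(x)-\nabla f(x')\|\le L_f\|x-x'\|$ and $\|J(x)-J(x')\|_{2,p}\le L_c\|x-x'\|$.

**A3** The function $h$ is convex and $L_h$-Lipschitz with respect to $\|\cdot\|_p$, where $L_h>0$.

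**A4** $\Phi(x)\ge\Phi_{\rm low}$ for all $x$.

These are global versions of the hypotheses on the problem in Grapiglia et al. (2016), with the norms made explicit. Throughout, $L$ is a positive constant with $L\ge L_f+L_hL_c$. Integrating A2 gives
$$\|c(x+s)-c(x)-J(x)s\|_p\le\tfrac12L_c\|s\|^2.\tag{3}$$

*Remark 1* Suppose that $f=0$ and that each $\nabla c_i$ is $\Lambda$-Lipschitz. For $h=\|\cdot\|_1/r$ we can take $p=2$ and $L=\Lambda$. For $h(z)=\max_iz_i$ we can take $p=\max\{2,\log r\}$ and $L=e\Lambda$. In both cases $L$ is independent of $r$.

Let $h^*$ be the conjugate of $h$, and let $Y$ be its domain. By A3, $\|y\|_q\le L_h$ on $Y$.

**Lemma 1** *Suppose that A1 and A3 hold. For every $y\in Y$,*
$$\psi_1(x)\le\|\nabla f(x)+J(x)^{\mathrm T}y\|+h(c(x))+h^*(y)-y^{\mathrm T}c(x).$$

*Proof* Use $h(z)\ge y^{\mathrm T}z-h^*(y)$ inside the minimum that defines $\psi_1$. □

Given a radius $\Delta>0$, let $\tau=\Delta/n$. We denote by $g(x)$ and $D(x)$ the forward-difference approximations of $\nabla f(x)$ and $J(x)$ with step $\tau$. Each row of $D(x)$ costs $n+1$ scalar evaluations.

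**Lemma 2** *Under A1 and A2, $\|g(x)-\nabla f(x)\|\le L_f\Delta/2$ and $\|D(x)-J(x)\|_{2,p}\le L_c\Delta/2$.*

*Proof* By (3), each column of $D(x)-J(x)$ has $p$-norm at most $L_c\tau/2$. The triangle inequality in $\ell_{p/2}$ then gives $\|D(x)-J(x)\|_{2,p}^2\le nL_c^2\tau^2/4$. The proof for $g$ is the same. □

For $y\ne0$ and an integer $b\ge1$, draw $i_1,\dots,i_b$ independently with probabilities $\pi_i=|y_i|^q/\|y\|_q^q$, and set
$$S_b(y,B)=\frac1b\sum_{j=1}^b\frac{y_{i_j}}{\pi_{i_j}}B_{i_j}.$$
We also set $S_b(0,B)=0$. Only the sampled rows of $B$ are computed.

**Lemma 3** *We have $\mathbb E S_b(y,B)=B^{\mathrm T}y$ and $\mathbb E\|S_b(y,B)-B^{\mathrm T}y\|^2\le\|y\|_q^2\|B\|_{2,p}^2/b$.*

*Proof* The first claim is clear. The second moment of one term is $\|y\|_q^q\sum_{y_i\neq0}|y_i|^{2-q}\|B_i\|^2$. By Hölder's inequality with exponents $p/(p-2)$ and $p/2$, this is at most $\|y\|_q^2\|B\|_{2,p}^2$. □

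Next we smooth $h$ in the manner of Nesterov (2005). Given $\epsilon>0$, let
$$\omega(y)=\frac{\epsilon\|y\|_q^2}{50L_h^2},\qquad V(y',y)=\omega(y')-\omega(y)-\nabla\omega(y)^{\mathrm T}(y'-y),\qquad a=\frac{\epsilon}{25\kappa L_h^2}.$$
For $q\in(1,2]$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al. 1994). Hence $V(y',y)\ge\frac a2\|y'-y\|_q^2$. Define
$$H=(h^*+2\omega)^*,\qquad \Phi_\epsilon(x)=f(x)+H(c(x)),\qquad y(x)=\nabla H(c(x)).$$
Then $\Phi-\epsilon/25\le\Phi_\epsilon\le\Phi$. For $y\in Y$, define also
$$F_y=h^*+2\omega-V(\cdot,y),\qquad G_y=F_y^*.$$
Note that $F_y$ is $h^*+\omega$ plus an affine function. Thus $H$ and $G_y$ are conjugates of strongly convex functions. They are differentiable, and their gradients are the maximizers in their definitions and lie in $Y$.

**Lemma 4** *Suppose that A3 holds. Let $y\in Y$, $z,\xi\in\mathbb R^r$, $\hat y=\nabla G_y(z)$ and $y^+=\nabla H(z+\xi)$.*

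(a) *If $y=\nabla H(z)$, then $G_y(z)=H(z)$.*

(b) $H(z+\xi)\le G_y(z)+y^{\mathrm T}\xi+\|\xi\|_p^2/a-\frac a4\|y^+-y\|_q^2-\frac a2\|y^+-\hat y\|_q^2$.

(c) *For $\tilde y\in Y$, the number $\gamma=G_y(z)+F_y(\tilde y)-\tilde y^{\mathrm T}z$ satisfies*
$$\tfrac a2\|\tilde y-\hat y\|_q^2\le\gamma,\qquad h(z)+h^*(\tilde y)-\tilde y^{\mathrm T}z\le\gamma+\epsilon/10 .$$

*Proof* The vector $z-\nabla\omega(\hat y)$ is a subgradient at $\hat y$ of the convex function $F_y-\omega$. Therefore
$$y'^{\mathrm T}z-F_y(y')\le G_y(z)-V(y',\hat y)\quad\text{for all }y'\in Y.\tag{4}$$
If $y=\nabla H(z)$, the same argument gives $y'^{\mathrm T}z-h^*(y')-2\omega(y')\le H(z)-2V(y',y)$, with equality at $y'=y$. Adding $V(y',y)$ and maximizing over $y'$ proves (a).

For (b), write
$$H(z+\xi)=\big[(y^+)^{\mathrm T}z-F_y(y^+)\big]-V(y^+,y)+y^{\mathrm T}\xi+(y^+-y)^{\mathrm T}\xi .$$
Apply (4) to the bracket, and bound the last term by $\frac a4\|y^+-y\|_q^2+\|\xi\|_p^2/a$.

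The first inequality in (c) follows from (4). For the second, $F_y(y')-h^*(y')$ equals $\omega(y')+\nabla\omega(y)^{\mathrm T}y'$ plus a constant. On $Y$ we have $0\le\omega\le\epsilon/50$ and $|\nabla\omega(y)^{\mathrm T}y'|\le2\epsilon/50$. So $F_y-h^*$ varies by at most $\epsilon/10$ on $Y$. Since $h(z)\le G_y(z)+\sup_Y(F_y-h^*)$, the claim follows. □

## 3 Algorithm

Let $K=\min\{n,\lfloor r^{1/3}\rfloor\}$. For a radius $\Delta\in(0,1/\kappa]$, define
$$\mu(\Delta)=\min\Big\{\sqrt r,\ \Big(\frac{K^{1+2/p}}{\kappa\Delta}\Big)^{1/3},\ \Big(\frac{K^{2/p}}{\kappa\Delta}\Big)^{1/2}\Big\}\ge1,\tag{5}$$
and
$$M=\min\{K,\lfloor\mu\rfloor\},\quad \ell=\lfloor\mu/M\rfloor,\quad m=M\ell,\quad \zeta=\sqrt{\kappa\ell\Delta},\quad \rho=\frac{\epsilon}{20L_h\zeta}.$$
Either $\ell=1$ or $M=K$. Checking these two cases against (5) gives
$$\mu/2\le m\le\mu,\qquad K\ell\le\sqrt r,\qquad m\zeta\le K^{1/p},\qquad \ell\zeta\le1.\tag{6}$$

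**Algorithm 1** (Derivative-free trust-region algorithm with sampling and secant updates)

**Step 0** Given $x_0$ and $\epsilon>0$, set $\Delta_0=1/\kappa$ and $k:=0$.

**Step 1** Compute $x_{k+1}$ by Algorithm 2 with $\Delta=\Delta_k$.

**Step 2** If $\Phi_\epsilon(x_k)-\Phi_\epsilon(x_{k+1})\ge\epsilon m\Delta_k/8$, call the iteration *successful* and set $\Delta_{k+1}=\min\{2\Delta_k,1/\kappa\}$. Otherwise set $\Delta_{k+1}=\Delta_k/2$. Set $k:=k+1$ and go to Step 1.

Algorithm 2 keeps a base point $u$ with multiplier $y=y(u)$, a model $A$ of $J(u)$, a working point $x$, and an estimate $v$ of $D(x)^{\mathrm T}y$. Every call to $S_b$ uses fresh random indices.

**Algorithm 2**

**Step 0** Set $u=x_k$, $A=D(u)$, $y=y(u)$ and $v=A^{\mathrm T}y$.

**Step 1** (Trust-region steps) Set $x=u$ and $t=0$. While $t<\ell$, do the following. Put $z=c(u)+A(x-u)$ and $w=g(x)+v-A^{\mathrm T}y$. Let $s$ be the least-norm solution of the convex problem
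$$\min_{\|s\|\le\Delta}\ G_y(z+As)+w^{\mathrm T}s.\tag{7}$$
Put $\tilde y=\nabla G_y(z+As)$ and $\mathrm{pred}=G_y(z)-G_y(z+As)-w^{\mathrm T}s$. If $\mathrm{pred}<\epsilon\Delta/4$, leave the loop. Otherwise set
$$v:=v+S_{K\ell}\big(y,D(x+s)-D(x)\big),\qquad x:=x+s,\qquad t:=t+1 .$$

**Step 2** (Secant test) Evaluate $f(x)$ and $c(x)$, and put $\xi=c(x)-c(u)-A(x-u)$. If $\|\xi\|_p>\rho\|x-u\|$, set $d=x-u$ and go to Step 5.

**Step 3** (Acceptance) If $\Phi_\epsilon(u)-\Phi_\epsilon(x)<\epsilon\ell\Delta/8$, go to Step 4. Otherwise, if $\Phi_\epsilon(x_k)-\Phi_\epsilon(x)\ge\epsilon m\Delta/8$, return $x$. In the remaining case set
$$v:=v+A^{\mathrm T}(y(x)-y)+S_{K^2}\big(y(x)-y,D(x)-A\big),\qquad u:=x,\qquad y:=y(x),$$
and go to Step 1.

**Step 4** (Multiplier test) Compute $d=S_{K^2}(\tilde y-y,D(u)-A)$. If $\|d\|>\epsilon/8$, go to Step 5. Otherwise return $x$ if $\Phi_\epsilon(x)\le\Phi_\epsilon(u)$, and return $u$ if not.

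**Step 5** (Model improvement) With $\bar d=d/\|d\|$, set
$$A:=A+\Big(\frac{c(u+\tau\bar d)-c(u)}{\tau}-A\bar d\Big)\bar d^{\mathrm T}.$$
If Step 5 has now been executed $K$ times, return $u$. Otherwise, set $v:=v+S_{tK\ell}(y,D(u)-D(x))$ if $t\ge1$, reset $x:=u$, and go to Step 1.

A *round* begins at each visit to Step 1 of Algorithm 2. It is *accepted* if it passes the secant test and decreases $\Phi_\epsilon$ by at least $\epsilon\ell\Delta/8$. An iteration has at most $M$ accepted rounds and at most $K$ model improvements, and hence at most $2K$ rounds. By construction, $\Phi_\epsilon(x_{k+1})\le\Phi_\epsilon(x_k)$.

*Remark 2* The algorithm uses $\epsilon$, $p$ and $L_h$, but not $L_f$, $L_c$ or $\Phi_{\rm low}$. Computations that involve only $h$, such as solving (7), are assumed exact and are not counted as evaluations.

*Remark 3* The recursion for $v$ is the estimator of Nguyen et al. (2017) and Fang et al. (2018). Sampling from a difference of multipliers is an idea of Carmon et al. (2019). Step 5 is the update of Broyden (1965), which Madsen (1975) used for derivative-free minimax problems. Griewank and Walther (2002) also used products with $J^{\mathrm T}$ in secant updates. Keeping an expensive derivative matrix for many steps is the device of Doikov et al. (2023).

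## 4 Convergence analysis

In this section A1–A3 hold. We study one iteration, conditionally on the earlier ones, and write $E=J(u)-A$.

The first lemma limits the total error that the secant updates can meet. It is a form of the bounded deterioration principle of Broyden et al. (1973).

**Lemma 5** *Let $E^{(j)}$ and $\bar d_j$ be the values of $E$ and $\bar d$ just before the $j$-th update of $A$. At every moment of the iteration,*
$$\|E\|_{2,p}^p+\sum_j\|E^{(j)}\bar d_j\|_p^p\le(2L_cm\Delta)^p,\tag{8}$$
*where the sum is over the updates made so far. In particular, $\|D(u)-A\|_{2,p}\le3L_cm\Delta$.*

*Proof* We maintain a number $\sigma$ such that the left side of (8) is at most $\sigma^p$. By Lemma 2 we can start with $\sigma=L_c\Delta/2$.

Suppose that $E$ is perturbed by a matrix of norm at most $\eta$. Since $\|E\|_{2,p}\le\sigma$, convexity gives
$$(\|E\|_{2,p}+\eta)^p-\|E\|_{2,p}^p\le(\sigma+\eta)^p-\sigma^p.$$
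So it suffices to increase $\sigma$ by $\eta$. Each change of $u$ is such a perturbation, with $\eta=L_c\ell\Delta$.

By (3), Step 5 replaces $E$ by $E(I-\bar d\bar d^{\mathrm T})$ plus a perturbation with $\eta=L_c\tau/2$. Since $p\ge2$, each row satisfies
$$\big(\|E_i\|^2-(E_i^{\mathrm T}\bar d)^2\big)^{p/2}+|E_i^{\mathrm T}\bar d|^p\le\|E_i\|^p .$$
Thus the projection, together with the new term of the sum, does not increase the left side of (8). Altogether,
$$\sigma\le L_c\Delta/2+ML_c\ell\Delta+KL_c\tau/2\le2L_cm\Delta.$$
The last claim follows from Lemma 2. □

We say that a value of $v$ is *accurate* if $\|v-D(x)^{\mathrm T}y\|\le\epsilon/32$. A vector $d$ computed in Step 4 is *accurate* if $\|d-(D(u)-A)^{\mathrm T}(\tilde y-y)\|\le\epsilon/32$. For the rest of this section we assume that
$$\Delta\le\epsilon/(4000L).\tag{9}$$

**Lemma 6** *Suppose that a round passes the secant test and that all values of $v$ in it are accurate. Let $z=c(u)+A(x-u)$ at the final point $x$ of the round, and let $\hat y=\nabla G_y(z)$. Then*
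$$\Phi_\epsilon(u)-\Phi_\epsilon(x)\ge\frac{\epsilon t\Delta}8+\frac a4\|y(x)-y\|_q^2+\frac a2\|y(x)-\hat y\|_q^2.\tag{10}$$

*Proof* Put $z(x')=c(u)+A(x'-u)$ and
$$P(x')=G_y(z(x'))+f(x')+y^{\mathrm T}\big(c(x')-z(x')\big).$$
By Lemma 4(a), $P(u)=\Phi_\epsilon(u)$. The sum of the last two terms of $P$ has the $L$-Lipschitz gradient $w^*(x')=\nabla f(x')+(J(x')-A)^{\mathrm T}y$. By accuracy and Lemma 2, at every point $x'$ where (7) is solved,
$$\|w-w^*(x')\|\le\epsilon/32+L\Delta/2.\tag{11}$$
Hence each of the $t$ steps satisfies
$$P(x'+s)-P(x')\le-\mathrm{pred}+\epsilon\Delta/32+L\Delta^2\le-3\epsilon\Delta/16 .$$
The secant test gives
$$\|\xi\|_p^2/a\le\rho^2t^2\Delta^2/a=\epsilon t^2\Delta/(16\ell)\le\epsilon t\Delta/16.$$
Since $c(x)=z+\xi$, Lemma 4(b) now yields (10). □

The next lemma shows that a round which fails to make progress either finds an $\epsilon$-critical point or reveals a large error in $A$.

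**Lemma 7** *Suppose that a round reaches Step 4 and that all values of $v$ in it are accurate. Then*
$$\|\tilde y-y\|_q\le10L_h\zeta.\tag{12}$$
*Suppose also that $d$ is accurate. If $\|d\|\le\epsilon/8$, then $x$ is returned and $\psi_1(x)\le\epsilon$. If $\|d\|>\epsilon/8$, then $\|E\bar d\|_p\ge\rho/6$.*

*Proof* The left side of (10) is below $\epsilon\ell\Delta/8$, so $t<\ell$. Therefore (7) was solved at the final point $x$, with $\mathrm{pred}<\epsilon\Delta/4$. The optimality condition for (7) is $(w+A^{\mathrm T}\tilde y)^{\mathrm T}s=-\Delta\|w+A^{\mathrm T}\tilde y\|$. Moreover, $G_y(z+As)=\tilde y^{\mathrm T}(z+As)-F_y(\tilde y)$. With $\gamma$ as in Lemma 4(c), it follows that
$$\gamma+\Delta\|w+A^{\mathrm T}\tilde y\|=\mathrm{pred}<\epsilon\Delta/4.\tag{13}$$

Note that $\epsilon\ell\Delta/a=(5L_h\zeta)^2$. By Lemma 4(c), (13) and (10),
$$\|\tilde y-\hat y\|_q\le\frac{5L_h\zeta}{\sqrt2},\qquad\|\hat y-y(x)\|_q\le\frac{5L_h\zeta}2,\qquad\|y(x)-y\|_q\le\frac{5L_h\zeta}{\sqrt2}.$$
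Adding these bounds gives (12).

Now let $d$ be accurate. By Lemma 2, (12), $\zeta\le1$ and (9),
$$\|d-E^{\mathrm T}(\tilde y-y)\|\le\epsilon/32+5L\Delta\le\epsilon/24.\tag{14}$$
If $\|d\|>\epsilon/8$, then $(\tilde y-y)^{\mathrm T}E\bar d>\epsilon/12$. By (12), $\|E\bar d\|_p\ge\epsilon/(120L_h\zeta)=\rho/6$.

Suppose that $\|d\|\le\epsilon/8$. By (10), the point returned is $x$. We have
$$\nabla f(x)+J(x)^{\mathrm T}\tilde y=(w+A^{\mathrm T}\tilde y)+(w^*(x)-w)+E^{\mathrm T}(\tilde y-y)+(J(x)-J(u))^{\mathrm T}(\tilde y-y).$$
The second term is bounded by (11). The third has norm at most $\epsilon/6$, by (14). The fourth has norm at most $10L\Delta\ell\zeta\le10L\Delta$, by (12) and (6).

The secant test gives $2L_h\|\xi\|_p\le2L_h\rho\ell\Delta\le\epsilon/10$. So, by Lemma 4(c),
$$h(c(x))+h^*(\tilde y)-\tilde y^{\mathrm T}c(x)\le\gamma+\epsilon/10+2L_h\|\xi\|_p\le\gamma+\epsilon/5 .$$
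Finally, (13) and $\Delta\le1$ give $\gamma+\|w+A^{\mathrm T}\tilde y\|\le\epsilon/4$. By Lemma 1,
$$\psi_1(x)\le\frac\epsilon4+\frac\epsilon{32}+\frac\epsilon6+\frac\epsilon5+\frac{21}2L\Delta<\epsilon.\qquad\square$$

**Lemma 8** *If all estimates in iteration $k$ are accurate, then the iteration is successful or $\psi_1(x_{k+1})\le\epsilon$.*

*Proof* A return from Step 3 makes the iteration successful, and a return from Step 4 is covered by Lemma 7. We must exclude a return from Step 5.

If Step 5 is entered from Step 2, then (3), (6) and (9) give
$$\|E\bar d\|_p\ge\rho-L_c\ell\Delta/2\ge\rho\,(1-10L\Delta/\epsilon)\ge\rho/6 .$$
If it is entered from Step 4, the same bound holds by Lemma 7. After $K$ updates, Lemma 5 and (6) would give
$$K\le\Big(\frac{12L_cm\Delta}{\rho}\Big)^p\le\Big(\frac{240L\Delta}{\epsilon}\Big)^p(m\zeta)^p<K,$$
which is a contradiction. □

**Lemma 9** *With probability at least $9/10$, all estimates in the iteration are accurate.*

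*Proof* Stop the iteration just after the first inaccurate estimate, if there is one. We bound the sum of the conditional variances of all draws made up to that time, using Lemma 3. The draws are of three kinds.

*Changes of $x$ (Steps 1 and 5).* Each is a move of length at most $j\Delta$, with $1\le j\le\ell$, and uses $jK\ell$ samples. By Lemma 2, the sampled matrix has norm at most $2jL_c\Delta$. So the variance is at most $4jL^2\Delta^2/(K\ell)$. The values of $j$ add up to at most $4K\ell$, and the total is at most $16L^2\Delta^2$.

*Changes of $y$ (Step 3).* Such a draw is made only while the total decrease of $\Phi_\epsilon$ in the iteration is below $\epsilon m\Delta/8$. All earlier estimates are accurate, so (10) gives
$$\sum\|y(x)-y\|_q^2\le\frac{\epsilon m\Delta}{2a}=\frac{25}2L_h^2M\zeta^2 .$$
By Lemma 5, applied at the new base point, the sampled matrix has norm at most $3L_cm\Delta$. By (6), the total variance is at most
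$$\frac{225}2L^2\Delta^2\frac{M(m\zeta)^2}{K^2}\le113L^2\Delta^2.$$

*Multiplier tests (Step 4).* There are at most $K$ of them. By (12), Lemma 5 and (6), each has variance at most $900L^2\Delta^2(m\zeta)^2/K^2\le900L^2\Delta^2/K$.

The error $v-D(x)^{\mathrm T}y$ is initially zero. Given the past, each update of $v$ is an unbiased estimate of the change in $D(x)^{\mathrm T}y$. So this error is a martingale with a bounded number of increments.

Let $X$ be its squared norm at the stopping time, plus the sum of the squared errors of the vectors $d$ computed in Step 4 up to that time. Martingale increments are orthogonal, and hence $\mathbb EX\le1029L^2\Delta^2$. If some estimate is inaccurate, then $X>(\epsilon/32)^2$. By Markov's inequality and (9), this has probability at most $1029\cdot1024/4000^2<1/10$. □

## 5 Worst-case complexity analysis

We first count the evaluations in one iteration.

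**Lemma 10** *Each iteration of Algorithm 1 uses at most $20(n+1)r$ scalar evaluations.*

*Proof* We use $K\le n$, $K^3\le r$ and $(K\ell)^2\le r$.

- The whole vector $c$ is evaluated $n+1$ times in Step 0 and at most twice per round. This costs at most $5(n+1)r$.
- The changes of $x$ use at most $4(K\ell)^2$ samples, each of cost $2(n+1)$. This costs at most $8(n+1)r$.
- Steps 3 and 4 use at most $2K^3$ samples, each of cost $n+1$. This costs at most $2(n+1)r$.
- The function $f$ is evaluated at most $2K\ell(n+1)+2K+1\le4(n+1)r$ times. □

We can now prove the main result. The radius is analyzed as a biased random walk, as in Bandeira et al. (2014).

**Theorem 1** *Suppose that A1–A4 hold and that $0<\epsilon\le L/\kappa$. Let $\Gamma=\Phi(x_0)-\Phi_{\rm low}+\epsilon$ and $K=\min\{n,\lfloor r^{1/3}\rfloor\}$. With probability one, Algorithm 1 generates an $\epsilon$-critical iterate. The expected work needed to generate the first one is at most*
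$$Cn\left[\log\frac{2L}\epsilon+\Gamma\left(\frac{L}{\sqrt r\,\epsilon^2}+\frac{(\kappa L^2)^{1/3}}{K^{(p+2)/(3p)}\,\epsilon^{5/3}}+\frac{(\kappa L)^{1/2}}{K^{1/p}\,\epsilon^{3/2}}\right)\right],\tag{15}$$
*where $C$ is an absolute constant.*

*Proof* Write $\Delta_k=2^{-j_k}/\kappa$. Let $N$ be the least integer such that $\bar\Delta=2^{-N}/\kappa$ satisfies (9). Then $1\le N\le\log_2(8000L/\epsilon)$ and $\bar\Delta>\epsilon/(8000L)$.

The function $\Delta\mapsto\Delta\mu(\Delta)$ is increasing. By (6), a successful iteration with $j_k\le N$ therefore decreases $\Phi_\epsilon$ by at least
$$\nu=\epsilon\bar\Delta\mu(\bar\Delta)/16 .$$

Let $k_\epsilon$ be the index of the first $\epsilon$-critical iterate. Set $Z_k=0$ for $k\ge k_\epsilon$, and
$$Z_k=1+|j_k-N|+\frac2\nu\Big(\Phi_\epsilon(x_k)-\Phi_{\rm low}+\frac\epsilon{25}\Big)\ge1\quad\text{for }k<k_\epsilon .$$
Let $k<k_\epsilon$. We always have $Z_{k+1}\le Z_k+1$. Moreover, $Z_{k+1}\le Z_k-1$ in each of the following cases:

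- $x_{k+1}$ is $\epsilon$-critical, since then $Z_{k+1}=0$;
- the iteration is successful and $j_k\le N$, since the last term of $Z_k$ decreases by at least $2$;
- the iteration is successful and $j_k>N$, or it is unsuccessful and $j_k<N$, since $|j_k-N|$ decreases by $1$.

If $j_k<N$, one of these cases always occurs. If $j_k\ge N$, one of them occurs with conditional probability at least $9/10$, by Lemmas 8 and 9. So the conditional expectation of $Z_{k+1}-Z_k$ is at most $-4/5$ whenever $k<k_\epsilon$. Summing over $k$ gives
$$\mathbb Ek_\epsilon\le\tfrac54Z_0\le\tfrac54\big(1+N+2\Gamma/\nu\big).$$

By (5),
$$\frac1\nu\le\frac{16}\epsilon\left(\frac1{\sqrt r\,\bar\Delta}+\frac{\kappa^{1/3}}{K^{(p+2)/(3p)}\bar\Delta^{2/3}}+\frac{\kappa^{1/2}}{K^{1/p}\bar\Delta^{1/2}}\right).$$
The bound (15) follows from $\bar\Delta>\epsilon/(8000L)$ and Lemma 10. □

Since $\kappa\epsilon\le L$ and $\Gamma\ge\epsilon$, the bound (15) is $O(nL\Gamma\epsilon^{-2})$ for all $n$ and $r$. The next two corollaries show the gain when $K=n$.

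**Corollary 1** *Suppose that the hypotheses of Theorem 1 hold with $p=2$, and that $r\ge n^3$. Then the expected work is*
$$O\Big(n\log\frac{2L}\epsilon+\Gamma\Big[n^{1/3}L^{2/3}\epsilon^{-5/3}+(nL)^{1/2}\epsilon^{-3/2}+nr^{-1/2}L\epsilon^{-2}\Big]\Big).$$
*If also $r\ge(L/\epsilon)^{6/5}$, the last term can be omitted.*

*Proof* Put $K=n$ and $\kappa=1$ in (15). Under the additional condition, $\sqrt r=r^{2/9}r^{5/18}\ge n^{2/3}(L/\epsilon)^{1/3}$. So the last term in the brackets is at most the first. □

For fixed $L$ and $\Gamma$, this gives (2). The additive form stated in Sect. 1 follows from $n^{1/3}\epsilon^{-5/3}\le n+\epsilon^{-5/2}$ and $n^{1/2}\epsilon^{-3/2}\le n+\epsilon^{-3}$.

**Corollary 2** *Let $\Phi=\max_ic_i$ be bounded below, where each $\nabla c_i$ is $\Lambda$-Lipschitz. Suppose that $r\ge\max\{n^3,8\}$ and $\epsilon\le\Lambda/\log r$. With $p=\log r$, the expected work is*
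$$O\Big(n\log\frac{2\Lambda}\epsilon+\Gamma\Big[n^{2/3}(\Lambda^2\log r)^{1/3}\epsilon^{-5/3}+n(\Lambda\log r)^{1/2}\epsilon^{-3/2}+nr^{-1/2}\Lambda\epsilon^{-2}\Big]\Big).$$

*Proof* Apply Theorem 1 with $K=n$ and $L=e\Lambda$, as in Remark 1. □

*Remark 4* As in Grapiglia et al. (2016), Theorem 1 bounds the work needed to generate an $\epsilon$-critical iterate. If $L$ is known, such an iterate can also be recognized. At each $x_k$, compute $\psi_1$ with the derivatives replaced by forward differences of step $\epsilon/(2L\sqrt n)$. By the proof of Lemma 2, the error is at most $\epsilon/4$. Run the algorithm with tolerance $\epsilon/2$, and stop when the computed value is at most $3\epsilon/4$. The output is then always $\epsilon$-critical, and only the constant in (15) changes.

We now compare these bounds with earlier ones. For $L_1$ fitting with $\Lambda$-smooth components, Davar and Grapiglia (2024) give work $O(n\Lambda\Gamma\epsilon^{-2})$, and Corollary 1 applies with $L=\Lambda$. Their general bound measures the Jacobian in the spectral norm. For a particular $c$, the Frobenius constant used here can be larger, by a factor of at most $\min\{n,r\}^{1/2}$.

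For smooth finite sums, Ji et al. (2019) obtained $O(n\sqrt r\,\epsilon^{-2})$ scalar evaluations, which is the order of the $\epsilon^{-2}$ term in (15). Menickelly and Wild (2024) sample the terms of a smooth sum within a derivative-free trust-region method. Drusvyatskiy and Paquette (2019) treat sums of nonsmooth composite terms, with derivatives and a stronger criticality measure. Zhang and Xiao (2022) treat the different case in which $c$ itself is an average. Sublinear powers of $n$ also appear in the gradient complexity of smooth problems with Lipschitz Hessians (Jiang et al. 2025; Adil et al. 2025). To our knowledge, Corollary 1 is the first bound for (1) under A1–A4 in which the work grows sublinearly with $n$, apart from the additive term $n\log(2L/\epsilon)$.

## 6 A lower bound for deterministic algorithms

We now show that, in high dimension, access to single components does not help a deterministic algorithm. The proof uses a chain of the type introduced by Carmon et al. (2020), and a resisting oracle that works in stages, as in Peng et al. (2026). A deterministic lower bound for finite sums with derivatives was given by Emmenegger et al. (2022). Here each component receives its own perturbed copy of each hidden direction, which produces the product $nr$.

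**Theorem 2** *There are absolute constants $C_1,C_2>0$ with the following property. Let $f=0$, $h=\|\cdot\|_1/r$ and $L,\Gamma_0,\epsilon>0$. Suppose that*
$$T=\lfloor L\Gamma_0/(C_1\epsilon^2)\rfloor\ge1,\qquad n\ge C_2T^2\log(2nr).$$
*Consider a deterministic algorithm that makes at most $nrT/C_2$ scalar evaluations and then outputs a point $\hat x$. There is a function $c$, whose components have $L$-Lipschitz gradients, such that $\Phi(0)-\inf\Phi\le\Gamma_0$ and $\psi_1(\hat x)>\epsilon$.*

*Proof* The notation in this proof is independent of Sects. 3–5.

*The functions.* Fix smooth monotone functions $\alpha,\chi:\mathbb R\to[0,1]$. Let $\alpha=0$ on $(-\infty,\frac12]$ and $\alpha=1$ on $[1,\infty)$. Let $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put $\varphi(b)=20(\frac\pi2+\arctan b)$, so that $0<\varphi'\le20$, and $\varphi'\ge4$ on $[-2,1]$.

Set $\beta=20+20\pi\sup\alpha'$ and $R=(2\beta+1)\sqrt T$. Fix an absolute constant $\theta>0$ such that
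$$4(2\beta+1)\theta\le1,\qquad \beta\theta+(3\beta+1)\theta\sup|\varphi''|+20\theta^2\le1.\tag{16}$$

For $t=1,\dots,T$, we shall choose a unit vector $u_t$ and orthogonal projections $w_{t,1},\dots,w_{t,r}$ of $u_t$ onto certain subspaces. Let $U_t$ be the set of these $r+1$ vectors. They will satisfy
$$\frac1r\sum_i\|u_t-w_{t,i}\|^2\le\theta^2,\qquad |v^{\mathrm T}v'|\le\frac\theta T\quad(v\in U_s,\ v'\in U_t,\ s\ne t).\tag{17}$$
With $a_0=1$, $a_t=u_t^{\mathrm T}x$ and $b_{t,i}=w_{t,i}^{\mathrm T}x$, define
$$Q_i(x)=\sum_{t=1}^T\alpha(a_{t-1})\varphi(b_{t,i}),\qquad \bar c_i(x)=\tfrac12\|x\|^2-\chi(\|x\|/R)\,Q_i(x).$$

We have $0\le Q_i\le20\pi T$ and $\nabla Q_i=\sum_tg_{t,i}$, where
$$g_{t,i}=\alpha(a_{t-1})\varphi'(b_{t,i})\,w_{t,i}+\alpha'(a_t)\varphi(b_{t+1,i})\,u_t,$$
and the second term is absent for $t=T$. The two coefficients are nonnegative, with sum at most $\beta$. By (17), $\|\nabla Q_i\|\le2\beta\sqrt T$.

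Also by (17), the Gram matrices of $(u_t)_t$ and of $(w_{t,i})_t$ have norm at most $2$. Hence $\nabla^2Q_i$ is bounded by an absolute constant. The first and second derivatives of $\chi(\|x\|/R)$ are $O(T^{-1/2})$ and $O(T^{-1})$. It follows that $\|\nabla^2\bar c_i\|\le C_3$ for an absolute constant $C_3$.

*Points with a small gradient.* Let $\bar\Phi=\frac1r\sum_i\bar c_i$. We claim that
$$\|\nabla\bar\Phi(x)\|\le1\quad\Longrightarrow\quad\|x\|\le R\ \text{ and }\ a_T\ge1.\tag{18}$$
If $\|x\|>R$, then, since $\chi'\le0$, the radial derivative of $\bar\Phi$ is at least $\|x\|-2\beta\sqrt T>1$. So $\|x\|\le R$, and
$$x=\nabla\bar\Phi(x)+\sum_s\frac1r\sum_ig_{s,i}.$$
By (17), the terms with $s\ne t$ contribute at most $\beta\theta$ to the inner product of $x$ with any vector of $U_t$. Consequently,
$$|b_{t,i}-a_t|\le(\beta+1)\|w_{t,i}-u_t\|+2\beta\theta,$$
and the mean of these quantities over $i$ is at most $(3\beta+1)\theta$.

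Since $u_t^{\mathrm T}w_{t,i}=1-\|u_t-w_{t,i}\|^2\ge0$, we also have
$$a_t\ge\frac{\alpha(a_{t-1})}r\sum_i\varphi'(b_{t,i})\big(1-\|u_t-w_{t,i}\|^2\big)-1-\beta\theta\ge-2 .$$
Suppose that $a_{t-1}\ge1$ and $a_t<1$. Then this inequality and (16) give $a_t\ge\varphi'(a_t)-2\ge2$, a contradiction. Induction from $a_0=1$ proves (18).

*The resisting oracle.* Consider an algorithm that queries the functions $\bar c_i$. Divide its queries into $T$ stages of $\lfloor\theta^2nr/2\rfloor$ queries each, adding dummy queries if necessary. For large $C_2$ this covers the budget.

During stage $t$, the sets $U_s$ with $s<t$ are already fixed. Answer a query $(i,x)$ by the formula for $\bar c_i(x)$, with $b_{t,i}$ replaced by $0$ and with the later terms of $Q_i$ omitted.

At the end of stage $t$, let $\Pi_i$ be the orthogonal projector onto the span of the points at which component $i$ was queried in this stage. We set $w_{t,i}=(I-\Pi_i)u_t$. We choose $u_t$ so that the first condition in (17) holds, and so that $|u_t^{\mathrm T}v|\le\theta/T$ for every $v$ in the following list:

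- $v'$ and $(I-\Pi_i)v'$, for all $i$ and all $v'\in U_s$ with $s<t$;
- $x/(2R)$, for every point $x$ with $\|x\|\le2R$ queried so far, including the output $\hat x$ if $t=T$ and $\|\hat x\|\le2R$.

Such a choice exists. For $u_t$ uniform on the sphere, the expectation of $\frac1r\sum_i\|\Pi_iu_t\|^2$ is at most $\theta^2/2$. So the first condition fails with probability at most $1/2$. The list contains at most $6(nr)^2$ vectors, all of norm at most $1$. By concentration on the sphere, each violates its condition with probability at most $2\exp(-n\theta^2/(2T^2))$. For large $C_2$ these probabilities add up to less than $1/2$.

The first part of the list gives the second condition in (17). By (16), the second part gives $|u_s^{\mathrm T}x|\le1/2$ for every stage-$t$ query with $\|x\|\le2R$ and every $s\ge t$. For such a query $(i,x)$, the terms of $Q_i$ after the $t$-th vanish, and $b_{t,i}=0$. For $\|x\|>2R$, the factor $\chi$ vanishes. Hence all answers agree with the final functions $\bar c_i$.

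The output satisfies $\|\hat x\|>2R$ or $u_T^{\mathrm T}\hat x\le1/2$. By (18), $\|\nabla\bar\Phi(\hat x)\|>1$.

*Scaling.* Let $C_1=20\pi C_3$ and $\lambda=C_3\epsilon/L$, and put
$$c_i(x)=\Gamma_0+L/2+\epsilon\lambda\,\bar c_i(x/\lambda).$$
An algorithm that queries $c_i$ is, after this fixed change of variables, an algorithm that queries $\bar c_i$. Each $\nabla c_i$ is $L$-Lipschitz, and $L/2\le c_i(x)$ and $c_i(0)\le\Gamma_0+L/2$. Thus $\Phi=\frac1r\sum_ic_i$ and $\Phi(0)-\inf\Phi\le\Gamma_0$.

For $\|s\|\le1$ we have $c_i(x)+\nabla c_i(x)^{\mathrm T}s\ge c_i(x+s)-L/2\ge0$. Therefore $\psi_1(x)=\|\nabla\Phi(x)\|=\epsilon\|\nabla\bar\Phi(x/\lambda)\|$, which exceeds $\epsilon$ at the output. □

For fixed $L$ and $\Gamma_0$, take $r=n^3$ and $n$ as large as Theorem 2 requires. On this class of $L_1$ problems, deterministic algorithms need work $\Omega(n\epsilon^{-2})$. By Corollary 1 and Remark 4, Algorithm 1 needs expected work $O(n\log\epsilon^{-1})$.

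## 7 A derivative-free exact penalty algorithm

Consider the problem of minimizing $f(x)$ subject to $c(x)=0$, and the penalty function $f(x)+\sigma\|c(x)\|$. As in Grapiglia et al. (2016), a point $x$ is $\epsilon$-*stationary* if $\|\nabla f(x)+J(x)^{\mathrm T}y\|\le\epsilon$ for some $y$. It is an $\epsilon$-*KKT point* if, in addition, $\|c(x)\|\le\epsilon$. We use their penalty scheme with the new inner solver.

**Algorithm 3** Given $0<\sigma_0\le\bar\sigma$ and $\lambda>0$, take in turn the values $\sigma=\sigma_0,\sigma_0+\lambda,\dots$ that do not exceed $\bar\sigma$. For each one, compute an $\epsilon$-critical point $x$ of the penalty function by Algorithm 1, starting at $x_0$ and stopping as in Remark 4. Terminate if $\|c(x)\|\le\epsilon$.

**Theorem 3** *Suppose that A1 and A2 hold with $p=2$, and that $f\ge f_{\rm low}$. Let $L\ge L_f+\bar\sigma L_c$ be known, and let $0<\epsilon\le L$. Then Algorithm 3 ends with an $\epsilon$-KKT point or with an infeasible $\epsilon$-stationary point. Its expected work is at most a constant times $1+\bar\sigma/\lambda$ times (15), with $\Gamma=f(x_0)-f_{\rm low}+\bar\sigma\|c(x_0)\|+\epsilon$.*

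*Proof* There are at most $1+\bar\sigma/\lambda$ subproblems, and Theorem 1 and Remark 4 apply to each of them. An $\epsilon$-critical point of the penalty function is $\epsilon$-stationary (Cartis et al. 2011, Theorem 3.1). □

## 8 Conclusions

We have shown that the bound $O(n\epsilon^{-2})$ for derivative-free composite NSO can be improved when the components of $c$ can be evaluated separately. With Euclidean and Frobenius Lipschitz constants and sufficiently many components, the expected work falls to (2). The gain in $\epsilon$ comes from sampling, and the gain in $n$ comes from secant updates along the directions that the sampling selects. In high dimension, randomization is necessary for any such gain.

We have not proved that the exponents in (15) are optimal for randomized algorithms, and the condition $r\ge n^3$ in the corollaries may not be necessary. The constants were chosen for ease of proof, and the numerical behavior of the method remains to be studied.
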